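\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{Sharp Dwell-Time Exponents and Clock Resonance in Event-Triggered Active Disturbance Rejection Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how long the two dwell times can be in the event-triggered active disturbance rejection control (ADRC) scheme of Wu, Deng, Zeng, Zhou and Li, when the observer gain $r$ is large. The plants are globally Lipschitz lower triangular systems of order $n\ge2$, driven by bounded noise and colored noise, under the assumptions of that scheme. Let $a,b>0$. We prove that all sensor and controller dwell times below small multiples of $r^{-a}$ and $r^{-b}$ give mean square practical convergence, for every such plant, if and only if $a\ge n/2$ and $\max\{a,b\}\ge(n+1)/2$. The exponents known before were $a=2n+3/2$ and $b=(2n+5)/3$. The second condition comes from a resonance between the two triggers. When both dwell times are fixed multiples of $r^{-(n+1)/2}$, a large common divisor makes an integrator chain diverge exponentially, whereas any irrational ratio gives an ultimate mean square state of order at most $1/r$ for every plant in the class.
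\end{abstract}

\section{Introduction}

Active disturbance rejection control (ADRC) \cite{Han} collects the unknown dynamics and the external disturbances of a plant into one total disturbance. This signal is estimated by an extended state observer (ESO) and cancelled by feedback. The estimate is made accurate by raising the observer gain $r$, see \cite{GZ}.

In a networked loop, the output and the control are transmitted only at instants chosen by event-triggering mechanisms (ETMs). An event-triggered ESO for deterministic plants was developed in \cite{Huang}. For random plants, the Zeno phenomenon is usually excluded by a dwell time, that is, a compulsory pause after each event. An open-loop linear ESO with a dwell time of order $r^{-(n+1/2)}$, where $n$ is the order of the plant, was analyzed in \cite{WuESO}. Wu, Deng, Zeng, Zhou and Li \cite{Wu} closed the loop with a second ETM at the controller. They obtained a mean square state bound $M/r$ with the sensor and controller dwell times
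\begin{equation}\label{old}
\tau=\epsilon_1r^{-(2n+3/2)},\qquad \upsilon=\epsilon_2r^{-(2n+5)/3}.
\end{equation}
The dwell time is the only spacing between transmissions that this theory guarantees. In the second-order example of \cite{Wu}, where $r=50$, the value of $\tau$ is below $10^{-9}$. It is natural to ask how long the two dwell times can really be, and whether they can be chosen independently of each other.

Several lines of work are related to this question. Sufficient conditions linking the sampling period and the gain of an ESO are given in \cite{HuangSD}. A discretized high-gain observer can be run with a period of order $1/r$ \cite{DK}, and the output can be predicted between samples \cite{KK}. These last two constructions change the observer, so they do not cover the continuous-time ESO of \cite{Wu}, which is driven by the held output. For linear systems with periodic samplers, asynchronous clocks and their phases were studied in \cite{RF,Ito}. To our knowledge, no necessary condition on the dwell times of the scheme in \cite{Wu} is known, nor any interaction between them.

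The main contributions can be summarized as follows: a) For $n\ge2$, with the observer, the controller, the triggering thresholds and the plant assumptions of \cite{Wu} unchanged, the admissible dwell-time exponents are determined exactly. They form a nonconvex region, because one of the two triggers must be fast and either one will do. b) Necessity is proved by constructing exponentially growing solutions of the event-triggered loop itself. c) When both dwell times are fixed multiples of $r^{-(n+1)/2}$ and $r$ is large, stability is shown to depend on their greatest common divisor. In particular, lengthening a dwell time can stabilize a divergent loop.

Our proofs use classical ideas: the half-period delay of a hold and aliasing \cite{AW}, correctors from averaging theory \cite{SVM}, and averaging over a sliding window as in \cite{FZ}. The main difficulty is to apply them to random, state-dependent sampling times, uniformly in a large gain.

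Section \ref{s2} formulates the problem, and Section \ref{s3} recalls the design and states the results. The proofs are in Section \ref{s4}. An example is worked out in Section \ref{s5}, and Section \ref{s6} concludes.

\section{Problem formulation and preliminaries}\label{s2}

The following notations are used. $\|\cdot\|$ is the Euclidean norm; $\mathbf e_i$ is the $i$th unit vector; $\bar x_i=(x_1,\dots,x_i)$; a dot denotes the right derivative; $\osc_Ih=\sup_{s,s'\in I}|h(s)-h(s')|$; $\mathcal Vh(t)$ is the total variation of $h$ on $[t-2,t]$; and $\mathcal Ih(t)=\int_{t-1}^t\|h(s)\|ds$.

Let $B_1,B_2$ be independent standard Brownian motions and let $n\ge2$. We consider the uncertain random nonlinear system
\begin{equation}\label{plant}
\left\{\begin{aligned}
\dot x_i&=x_{i+1}+g_i(\bar x_i),\qquad i=1,\dots,n-1,\\
\dot x_n&=x_{n+1}+g_n(x)+u,\qquad y=x_1,
\end{aligned}\right.
\end{equation}
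with state $x=\bar x_n$, input $u$ and output $y$. The functions $g_i$ are known. The random total disturbance $x_{n+1}=f(t,x,w_1,w_2)$ is unknown. It depends on the bounded noise $w_1(t)=\psi(t,B_1(t))$ and on the colored noise
\[
dw_2=-\rho_1w_2\,dt+\rho_1\sqrt{2\rho_2}\,dB_2,\qquad \rho_1,\rho_2>0.
\]
Initial values are deterministic.

We shall need the $1$-periodic Bernoulli function, defined by $\B(\phi)=\phi^2-\phi+\frac16$ on $[0,1]$. It is $1$-Lipschitz and has mean zero. Since $\B(\phi)=\operatorname{dist}(\phi,\mathbb Z+\frac12)^2-\frac1{12}$, its oscillation on an interval of length $l\le1$ is at least $l^2/4$. For coprime positive integers $p,q$, the multiplication formula for Bernoulli polynomials gives
\begin{equation}\label{mult}
\frac1p\sum_{l=0}^{p-1}\B\Big(\phi+\frac{lq}{p}\Big)=\frac{\B(p\phi)}{p^2}.
\end{equation}
We set
\[
\Delta_N(\alpha)=\sup_{\phi\in\mathbb R}\Big|\frac1N\sum_{l=0}^{N-1}\B(\phi+l\alpha)\Big|.
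\]

We also use the Leray--Schauder continuation theorem \cite{LS} in finite dimensions. Suppose that $\Phi:\mathbb R^m\times[s_1,s_2]\to\mathbb R^m$ is continuous with a bounded zero set, and that $\Phi(\cdot,s_1)$ has nonzero Brouwer degree on large balls. Then some connected set of zeros of $\Phi$ meets both $s=s_1$ and $s=s_2$.

\section{Event-triggered ADRC design and main results}\label{s3}

The design is that of \cite{Wu}, except that the dwell times $\tau,\upsilon>0$ are now free. Write $\check x=(\hat x_1,\dots,\hat x_n)$ and $\hat x=(\check x,\hat x_{n+1})$. The ESO is
\begin{equation}\label{eso}
\left\{\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+\lambda_ir^i\varsigma+g_i(\hat x_1,\dots,\hat x_i),\qquad i=1,\dots,n-1,\\
\dot{\hat x}_n&=\hat x_{n+1}+\lambda_nr^n\varsigma+g_n(\check x)+u,\\
\dot{\hat x}_{n+1}&=\lambda_{n+1}r^{n+1}\varsigma,
\end{aligned}\right.
\end{equation}
where $\varsigma(t)=y(t_k)-\hat x_1(t)$ on $[t_k,t_{k+1})$. The controller is
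\begin{equation}\label{ctrl}
u(t)=U(t_l^*)\ \text{ on }[t_l^*,t_{l+1}^*),\qquad U=K\check x-\hat x_{n+1},
\end{equation}
with $K=(k_1,\dots,k_n)$, $k_i=\theta^{n+1-i}c_i$ and $\theta\ge1$. The execution times start at $t_1=t_1^*=0$ and are given by the ETMs
\begin{align}
t_{k+1}&=\inf\{t\ge t_k+\tau:\ |y(t)-y(t_k)|\ge\kappa_1r^{-n-1/2}\},\label{etm1}\\
t^*_{l+1}&=\inf\Big\{t\ge t_l^*+\upsilon:\ \sum_{i=1}^{n+1}|\hat x_i(t)-\hat x_i(t_l^*)|\ge\kappa_2r^{-1/2}\Big\},\label{etm2}
\end{align}
where $\kappa_1,\kappa_2>0$.

Let $\lambda=(\lambda_1,\dots,\lambda_{n+1})^\top$. Let $H$ be the matrix with first column $-\lambda$, and $J$ the matrix with last row $(c_1,\dots,c_n)$, both having ones on the superdiagonal and zeros elsewhere. They are required to be Hurwitz, so all $\lambda_i$ are positive. Let $Q$ solve $QJ+J^\top Q=-\mathbb I_n$, and put
\[
\pi(s)=s^n-\sum_{i=1}^nk_is^{i-1}.
\]
The parameters $\lambda_i,c_i,\theta,\kappa_1,\kappa_2$ are fixed throughout. The following assumptions are taken from \cite{Wu}.

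\medskip\noindent{\bf Assumption (A1).} The function $f$ is $C^1$ in $(t,x)$ and $C^2$ in $(w_1,w_2)$. For a constant $\alpha_1$ and a continuous function $\varphi$,
\[
|f|+|f_t|\le\alpha_1(1+\|x\|+|w_2|)+\varphi(w_1),\qquad
\|f_x\|+\sum_{j=1}^2(|f_{w_j}|+|f_{w_jw_j}|)\le\varphi(w_1).
\]
Each $g_i$ is $L_i$-Lipschitz and vanishes at the origin.

\medskip\noindent{\bf Assumption (A2).} The function $\psi(t,\vartheta)$ and its derivatives $\psi_t,\psi_\vartheta,\psi_{\vartheta\vartheta}$ are continuous and bounded.

\medskip\noindent{\bf Assumption (A3).} $\theta>2\lambda_{\max}(Q)\sum_{i=1}^nL_i$.

\medskip
Between events the equations are globally Lipschitz in the state, and events cannot accumulate. Hence there is a unique global adapted solution. By Gronwall's inequality, its supremum over any bounded interval is square integrable. We define
\[
\mathcal E(r,\tau,\upsilon)=\sup_{x(0),\hat x(0),w_2(0)}\ \limsup_{t\to\infty}\E\|x(t)\|^2 .
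\]
A pair $(a,b)\in(0,\infty)^2$ is called \emph{admissible} if, for every plant satisfying (A1)--(A3), there is $\epsilon>0$ such that
\[
\lim_{r\to\infty}\ \sup\{\mathcal E(r,\tau,\upsilon):\ 0<\tau\le\epsilon r^{-a},\ 0<\upsilon\le\epsilon r^{-b}\}=0.
\]
As with a maximal allowable sampling period, all shorter dwell times are required to work too.

The analysis starts from an expansion of the sampling error that applies to both ETMs. Let $h$ be locally Lipschitz and right differentiable. Suppose that it is sampled at times $s_k$, with $s_1=0$ and $s_{k+1}\ge s_k+T$, where $0<T\le1$. Write $h^\flat=h(s_k)$ on $[s_k,s_{k+1})$. We call $[s_k,s_k+T)$ a \emph{dwell phase}, and the possibly empty or unbounded interval $[s_k+T,s_{k+1})$ a \emph{waiting phase}. For $t=s_k+\phi T$ in a dwell phase, set
\[
P_1(t)=\frac{T^2}{2}\dot h(s_k)\phi(1-\phi),\qquad
P_2(t)=\frac{T^3}{12}\dot h(s_k)\phi(1-\phi)(1-2\phi).
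\]
In waiting phases set $P_1=P_2=0$. Both functions are locally Lipschitz. Finally, let $\Pi=\frac{T^2}{12}\dot h-P_1$.

\begin{lemma}\label{hold}
Suppose that $|h-h^\flat|\le\kappa$ in all waiting phases, and put $\Lambda(t)=\kappa+T\osc_{[t-2T,t]}\dot h$. Then for $t\ge3$,
\begin{gather}
|h^\flat-h|\le\kappa+\osc_{[t-T,t]}h,\qquad \mathcal Vh^\flat\le\kappa+\int_{t-3}^t|\dot h|\,ds,\label{h1}\\
h^\flat=h-\tfrac T2\dot h+\dot P_1+R,\qquad |R|\le2\Lambda,\qquad|\Pi-\dot P_2|\le T\Lambda.\label{h2}
\end{gather}
In a waiting phase $T|\dot h|\le2\Lambda$, and in a dwell phase
\begin{equation}\label{h3}
\Pi(t)=\tfrac{T^2}{2}\dot h(s_k)\B(\phi)+\tfrac{T^2}{12}\big(\dot h(t)-\dot h(s_k)\big).
\end{equation}
\end{lemma}
\textbf{Proof.} This is proved in Section \ref{s4}.

\medskip
The term $-\frac T2\dot h$ is a delay of half a dwell time. We therefore compare the ESO with
\[
\xi_i(t)=x_i(t-\tau/2)\ \ (i<n),\qquad \xi_n=x_n,\qquad \xi_{n+1}=x_{n+1}.
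\]
The first theorem gives convergence with no arithmetic condition on the dwell times.

\begin{theorem}\label{T1}
Suppose that (A1)--(A3) hold. There are $\epsilon,M>0$ such that, whenever $r\ge1/\epsilon$ and
\begin{equation}\label{cond}
\upsilon\le\epsilon,\qquad r^n\tau^2\le\epsilon,\qquad r^{n+1}\min\{\tau,\upsilon\}^2\le\epsilon,
\end{equation}
we have $\mathcal E(r,\tau,\upsilon)\le M(r^{-1}+\upsilon)$ and, for all initial values,
\[
\limsup_{t\to\infty}\E|\xi_i(t)-\hat x_i(t)|^2\le\frac{M(1+r^{n+1}\tau^2)^2(r^{-1}+\upsilon)}{r^{2(n+1-i)}},\qquad i=1,\dots,n+1.
\]
\end{theorem}

The second theorem allows longer dwell times when the two clocks do not resonate.

\begin{theorem}\label{T2}
Suppose that (A1)--(A3) hold. There are $\epsilon,M>0$ such that, if $r\ge1/\epsilon$ and some integer $N$ satisfies
\begin{equation}\label{nonres}
2\le N\le r^{1/16},\qquad \frac1N\le\frac\upsilon\tau\le N,\qquad
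r^{n+1}\tau^2\Big(\Delta_N(\upsilon/\tau)+\frac1N\Big)\le\epsilon,
\end{equation}
then $\mathcal E(r,\tau,\upsilon)\le MN^{12}/r$.
\end{theorem}

The third theorem gives the obstructions. We say that the loop \eqref{plant}, \eqref{eso}--\eqref{etm2} \emph{diverges} if $\limsup_{t\to\infty}t^{-1}\log\E|y(t)|^2>0$ for some initial value.

\begin{theorem}\label{T3}
{\rm(i)} Let all $g_i$ vanish, let $f$ be independent of $x$, and let (A1)--(A2) hold. Fix coprime positive integers $p,q$ and a number $d>0$ such that
\begin{equation}\label{poly}
\pi(s)-\frac{\lambda_{n+1}d^2}{12}\,s
\end{equation}
has a zero with positive real part, as it does for all large $d$. Then the loop with $\tau=pd\,r^{-(n+1)/2}$ and $\upsilon=qd\,r^{-(n+1)/2}$ diverges for all large $r$.

{\rm(ii)} Let $f=g_1=\dots=g_{n-1}=0$. Let $g_n=0$ if $n=2$, and $g_n(x)=L|x_n|$ with any $L>0$ if $n\ge3$. For each sufficiently large $\chi$ there is $r_0$ such that the loop with $\tau=\sqrt\chi\,r^{-n/2}$ and $\upsilon=\tau/p$ diverges for all $r\ge r_0$ and all integers $p\ge r$.

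In case {\rm(i)}, and in case {\rm(ii)} with $n=2$, most large initial values diverge. For fixed $r,\tau,\upsilon$ and every noise path, $\limsup_{t\to\infty}t^{-1}\log|y(t)|>0$ for all $(x(0),\hat x(0))$ in the ball of radius $\varrho$, except for a fraction $O(1/\varrho)$ of its volume.
\end{theorem}

These theorems answer the question posed in the introduction.

\begin{corollary}\label{C1}
A pair $(a,b)$ is admissible if and only if
\[
a\ge\frac n2\qquad\text{and}\qquad\max\{a,b\}\ge\frac{n+1}2 .
\]
\end{corollary}

\begin{corollary}\label{C2}
Suppose that (A1)--(A3) hold. Fix $\epsilon_1,\epsilon_2>0$, put $\tau=\epsilon_1r^{-a}$ and $\upsilon=\epsilon_2r^{-a}$, and let $r\to\infty$.

{\rm(i)} Let $a=\frac{n+1}2$. Then $\mathcal E=O(1/r)$ if $\epsilon_2/\epsilon_1$ is irrational. The same holds if $(\epsilon_1,\epsilon_2)=(pd,qd)$ with $p,q$ coprime and $d^2\le3\epsilon$, where $\epsilon$ is the constant of Theorem \ref{T2}.

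{\rm(ii)} Let $a>\frac{n+1}2-\frac1{32}$. Then $\mathcal E=O(r^{-1/4})$ for almost every ratio $\epsilon_2/\epsilon_1$, and for every quadratic irrational ratio.
\end{corollary}
\textbf{Proof.} The three theorems and two corollaries are proved in Section \ref{s4}.

\begin{remark}\rm
If $r^{n+1}\tau^2\le\epsilon$ and $\upsilon\le1/r$, Theorem \ref{T1} gives the orders $r^{-1}$ and $r^{-(2n+3-2i)}$ found in \cite{Wu}. If also $\tau\le r^{-n}$, then $\xi_i$ can be replaced by $x_i$, since $|\dot x_i|\le(1+L_i)\|x\|$ for $i<n$. The ultimate mean square bounds under \eqref{old} are thus a special case. The almost sure assertions of \cite{Wu} are not considered here.
\end{remark}

\begin{remark}\rm
The exponents have a simple explanation. Holding the output puts a ripple close to $-\frac12\lambda_ir^i\tau^2\dot y\,\B((t-t_k)/\tau)$ into $\hat x_i$. This ripple has mean zero, but it can acquire a mean in two ways. The nonlinearity $g_n$ can rectify the ripple of $\hat x_n$, which leads to the quantity $r^n\tau^2$. The controller can also sample the ripple of $\hat x_{n+1}$ at the same phases again and again. By \eqref{mult}, this creates the positive feedback $\lambda_{n+1}d^2\dot y/12$ seen in \eqref{poly}.
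\end{remark}

\section{Proofs of the main results}\label{s4}

\noindent{\bf Proof of Lemma \ref{hold}.}
The first bound in \eqref{h1} is immediate in each phase. The jumps of $h^\flat$ in $(t-2,t]$ have total size at most $|h^\flat(t-2)-h(t-2)|+\int_{t-2}^t|\dot h|$, which gives the second.

In a dwell phase, differentiation gives $\dot P_2=\frac{T^2}2\dot h(s_k)\B(\phi)$ and
\[
R=-\int_{s_k}^t\big(\dot h(s)-\dot h(s_k)\big)ds+\tfrac T2\big(\dot h(t)-\dot h(s_k)\big).
\]
Formula \eqref{h3} follows from the definition of $\Pi$, and \eqref{h2} follows from these identities.

Now let $t$ be in a waiting phase. Take the interval $[s_k,s_k+T]$ if $t<s_k+2T$, and $[t-T,t]$ otherwise. It lies in $[t-2T,t]$, and the values of $h$ at its ends differ by at most $2\kappa$. Hence $T|\dot h(t)|\le2\Lambda(t)$. Since $R=h^\flat-h+\frac T2\dot h$ and $\Pi-\dot P_2=\frac{T^2}{12}\dot h$ in this phase, \eqref{h2} holds again. \fin

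We next fix conventions for the convergence proofs. The letter $C$ denotes constants that depend only on the plant and the fixed design parameters. They do not depend on $r,\tau,\upsilon,N,\epsilon$ or the initial values. We always take $\epsilon\le\frac12$ small and $r$ large.

Let
\[
F(x)=\big(x_2+g_1(x_1),\dots,x_n+g_{n-1}(\bar x_{n-1}),\,Kx+g_n(x)\big)^\top
\]
be the nominal closed-loop vector field. It is globally Lipschitz. Put $x'_i=\theta^{n-i}x_i$ and $V={x'}^\top Qx'$. Since $|\theta^{n-i}g_i(\bar x_i)|\le L_i\|x'\|$, we have $\dot V\le-(\theta-2\lambda_{\max}(Q)\sum L_i)\|x'\|^2$ along $F$. Thus there is $\gamma\in(0,1]$ such that
\begin{equation}\label{lyap}
\tfrac d{dt}\sqrt{V(\eta)}\le-2\gamma\sqrt{V(\eta)}+C\|h\|\quad\text{a.e., whenever }\dot\eta=F(\eta)+h .
\end{equation}

Extend all processes to $t<0$ by their initial values. Given a window length $W\in[0,\frac12]$, a horizon $T_0$ and a number $\Theta>0$, define
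\[
[h]=\sup_{0\le t\le T_0}\frac{\big(\E\sup_{t-W\le s\le t}\|h(s)\|^2\big)^{1/2}}{1+\Theta e^{-\gamma t}},\qquad \sigma=(r^{-1}+W)^{1/2}.
\]
A delay by $l\ge0$ multiplies $[h]$ by at most $e^{\gamma l}$. Minkowski's inequality then gives, for $l\le3$ and $b\ge2\gamma$,
\begin{equation}\label{rules}
\Big[\int_{t-l}^t\|h\|ds\Big]\le Cl[h],\qquad
\Big[\int_0^te^{-b(t-s)}\|h\|ds\Big]\le\frac2b[h],\qquad
\Big[\sup_{[t-4W,t]}\|h\|\Big]\le C[h].
\end{equation}
These constants do not depend on $W,T_0,\Theta$.

Pathwise relations will be used only for $t\ge3$. The times $t\le4$, and transients $Ze^{-\gamma t}$ with $\E Z^2<\infty$, contribute $O(1/\Theta)$ to $[\,\cdot\,]$, uniformly in $T_0$. Only finitely many such contributions occur. We choose $\Theta$, depending on $r,\tau,\upsilon$ and the initial values, so large that they are absorbed by the terms containing $\sigma$ below, and so that $[w_2]\le C$.

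All norms are finite because $T_0<\infty$, so small terms can be moved to the left side of an inequality. A bound on $[h]$ that is uniform in $T_0$ also bounds $\limsup_{t\to\infty}(\E\|h(t)\|^2)^{1/2}$. Integrating \eqref{lyap} and splitting the integral into unit intervals gives
\begin{equation}\label{nom}
\dot\eta=F(\eta)+h\quad\Longrightarrow\quad[\eta]\le C[\mathcal Ih]+\sigma,\qquad\text{where }[\mathcal Ih]\le C[h].
\end{equation}

From now on, $P_1,P_2,\Pi,R,\Lambda$ refer to Lemma \ref{hold} with $h=y$, $T=\tau$ and $\kappa=\kappa_1r^{-n-1/2}$. Starred symbols refer to $h=U$, $T=\upsilon$ and $\kappa=Cr^{-1/2}$. Since $n\ge2$, the function $\dot y=x_2+g_1(x_1)$ is locally Lipschitz. Setting $\ddot y=0$ where it does not exist, we have $|\dot y|\le C\|x\|$ and $|\ddot y|\le C\|\dot x\|$. Put
\begin{gather*}
z_i=r^{n+1-i}(\xi_i-\hat x_i),\qquad \rho=r^{n+1}\Pi,\qquad \tilde z=z-\rho\lambda,\\
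A=r^{n+1}\tau^2,\qquad\mu=r\tau+r^{-1},\qquad S=(1+A)[x]+[\dot x].
\end{gather*}
The next lemma separates the ripple $\rho\lambda$ from the rest of the estimation error.

\begin{lemma}\label{ripple}
If $r\tau\le1$ and $r$ is large, then
\begin{align}
[\rho]&\le CA[x]+Cr^n\tau^2[\ddot y]+\sigma,\label{r1}\\
[\tilde z]+[\check x-x]&\le C\mu S+Cr^n\tau^2[\ddot y]+C\sigma,\label{r2}\\
[\check x-x]&\le r^{-1}[z]+C\tau[x]+\sigma,\qquad[\varsigma]\le C\tau[x]+Cr^{-n}([z]+\sigma).\label{r3}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{ripple}.}
Let $\nu(t)=y^\flat(t)-y(t-\tau/2)$, so that $\varsigma=\nu+r^{-n}z_1$. Then \eqref{r3} follows from \eqref{h1} and from $|\dot x_i|\le C\|x\|$ for $i<n$. Next,
\begin{equation}\label{psize}
|\Pi|+\tau^{-1}|P_2|\le C\tau^2\sup_{[t-\tau,t]}|\dot y|\le C\tau^2\Big(\|x\|+\int_{t-\tau}^t|\ddot y|\,ds\Big).
\end{equation}
Since $A\tau\le r^n\tau^2$, this gives \eqref{r1}.

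By It\^o's formula and (A1)--(A2),
\begin{equation}\label{ito}
dx_{n+1}=\Gamma\,dt+d\mathcal M,\qquad|\Gamma|\le C(1+\|x\|+\|\dot x\|+|w_2|),
\end{equation}
where $\mathcal M$ is a continuous martingale with $d\langle\mathcal M\rangle\le C\,dt$. Subtracting \eqref{eso} from the equations for $\xi$ yields
\[
dz=(rHz-r^{n+1}\nu\lambda+G)\,dt+\mathbf e_{n+1}\,d\mathcal M .
\]
Here $G$ collects the differences of the $g_i$, the term $r^2(x_n(t-\tau/2)-x_n(t))$ in row $n-1$, and $\Gamma$ in row $n+1$. The input cancels because $\xi_n$ is not delayed. By the triangular structure,
\[
\|G\|\le C\|z\|+Cr^2\int_{t-\tau}^t\|\dot x\|\,ds+|\Gamma|,\qquad\text{so}\qquad r^{-1}[G]\le Cr^{-1}[z]+C\mu S+C\sigma .
\]

Let $\mathcal N(t)=\int_0^te^{rH(t-s)}\mathbf e_{n+1}\,d\mathcal M(s)$. The It\^o isometry gives $\E\|\mathcal N(t)\|^2\le C/r$. Integration by parts gives
\[
\sup_{[t-W,t]}\|\mathcal N\|\le C\|\mathcal N(t-W)\|+C\osc_{[t-W,t]}\mathcal M .
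\]
Hence $[\mathcal N]\le C\sigma$ by Doob's inequality.

By \eqref{h2}, $\nu=\dot P_1+R'$ with $|R'|\le3\Lambda$. Also $\dot P_1=\frac{\tau^2}{12}\ddot y-\dot\Pi$ almost everywhere. Therefore $z^\circ=\tilde z-r^{n+2}P_2H\lambda-\mathcal N$ is absolutely continuous, and
\[
\dot z^\circ=rHz^\circ+r^{n+2}(\Pi-\dot P_2)H\lambda+r^{n+3}P_2H^2\lambda-r^{n+1}\big(\tfrac{\tau^2}{12}\ddot y+R'\big)\lambda+G .
\]
Variation of constants, \eqref{rules}, \eqref{h2} and $r\tau\le1$ now give
\[
[\tilde z]\le C\big(r^n[\Lambda]+r^{n+2}[P_2]+r^n\tau^2[\ddot y]+r^{-1}[G]+\sigma\big).
\]
We have $r^n[\Lambda]\le C\sigma+Cr^n\tau^2[\ddot y]$. By \eqref{psize}, $r^{n+2}[P_2]\le Cr\tau A[x]+Cr^n\tau^2[\ddot y]+\sigma$. Finally, insert $[z]\le[\tilde z]+C[\rho]$ in the bound for $G$ and absorb $Cr^{-1}[\tilde z]$. This bounds $[\tilde z]$ as in \eqref{r2}, and the bound for $\check x-x$ follows from \eqref{r1} and \eqref{r3}. \fin

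Both convergence proofs use the quantities
\[
\delta=u-U,\qquad\beta=\tilde z_{n+1}+K(\check x-x),\qquad U_0=Kx-x_{n+1}+\beta .
\]
They satisfy
\begin{equation}\label{loop}
U=U_0+\lambda_{n+1}\rho,\qquad\dot x=F(x)+D\mathbf e_n,\qquad D=\delta+\beta+\lambda_{n+1}\rho=u-U_0+\beta .
\end{equation}
By \eqref{rules}, \eqref{ito} and Doob's inequality,
\begin{equation}\label{oscU}
\big[\osc_{[t-4W,t]}U_0\big]\le CWS+C[\beta]+C\sigma .
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{T1}.}
Since $n\ge2$, condition \eqref{cond} gives $r\tau\le\sqrt\epsilon$ and $\mu+r^n\tau^2\le3\sqrt\epsilon$.

\emph{Case 1: the sensor is fast, $A\le\epsilon$.} Take $W=\upsilon$. Lemma \ref{ripple} gives $[\rho]+[\tilde z]+[\beta]\le C\sqrt\epsilon\,S+C\sigma$. By \eqref{h1}, \eqref{loop} and \eqref{oscU}, the same bound holds for $[\delta]$, and hence for $[D]$. By \eqref{nom} and \eqref{loop}, $S\le C[D]+C\sigma$. For small $\epsilon$ we obtain $S+[z]\le C\sigma$, which proves both assertions.

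\emph{Case 2: the controller is fast, $r^{n+1}\upsilon^2\le\epsilon$.} Take $W=0$. Now $1+A\le2\epsilon r$, so the ripple may be much larger than the state. With $\ell=(\lambda_1r,\dots,\lambda_nr^n)^\top$, the ESO gives
\begin{equation}\label{Udot}
\dot{\check x}=F(\check x)+\delta\mathbf e_n+\varsigma\ell,\qquad
\dot U=KF(\check x)+k_n\delta+(K\ell-\lambda_{n+1}r^{n+1})\varsigma .
\end{equation}

We first derive rough bounds. By Lemma \ref{ripple} and \eqref{loop},
\[
[z]\le C(1+A)[x]+C\sqrt\epsilon\,[\dot x]+C\sigma,\qquad[\dot x]\le C([x]+[z]+[\delta]+\sigma).
\]
By \eqref{h1} and \eqref{Udot}, $[\delta]\le C\sigma+C\upsilon([\check x]+[\delta]+r^{n+1}[\varsigma])$. Use \eqref{r3} together with $r\upsilon\le1$ and $r^{n+1}\tau\upsilon\le\sqrt{\epsilon A}\le1+A$. This gives $[\delta]\le C((1+A)[x]+[z]+\sigma)$. Combining the three estimates, for small $\epsilon$,
\begin{equation}\label{rough}
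[z]+[\delta]\le C(1+A)[x]+C\sigma\le C\epsilon r[x]+C\sigma .
\end{equation}

Write $Y=[x]+\sigma$. From \eqref{r3}, \eqref{rough} and $n\ge2$ we get $[\check x]+r[\varsigma]\le CY$. Thus $[\dot{\hat x}_1]\le CY$ by \eqref{eso}, and $[\dot{\check x}]+[\dot U]\le Cr^nY$ by \eqref{Udot}. Since $\varsigma=y^\flat-\hat x_1$ and $\delta=U^\flat-U$, the variation bound in \eqref{h1} gives $[\mathcal V\varsigma]\le CY$ and $[\mathcal V\delta]\le Cr^nY$. As $F$ is Lipschitz, \eqref{Udot} yields
\[
[\mathcal V\dot U]\le Cr^{n+1}Y .
\]
Apply \eqref{h2} to the controller: $\delta=-\frac\upsilon2\dot U+\dot P_1^*+R^*$. We have $|P_1^*|\le\upsilon^2(|\dot U|+\mathcal V\dot U)$. By Fubini's theorem, $\mathcal IR^*\le Cr^{-1/2}+4\upsilon^2\mathcal V\dot U$. Therefore
\begin{equation}\label{star}
[P_1^*]+[\mathcal IR^*]\le C\epsilon[x]+C\sigma .
\end{equation}

The large terms in \eqref{Udot} are now removed by the change of variable
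\[
\eta=\check x-\frac{\hat x_{n+1}}{\lambda_{n+1}r^{n+1}}\,\ell+\Big(\frac\upsilon2U-P_1^*\Big)\mathbf e_n,
\qquad\text{which gives}\qquad\dot\eta=F(\check x)+R^*\mathbf e_n .
\]
By (A1), $[\hat x_{n+1}]\le[z]+C(1+[x])$. Also $\|\ell\|\le Cr^n$ and $\tau,\upsilon\le1/r\le\epsilon$. So \eqref{r3}, \eqref{rough} and \eqref{star} give
\[
[\eta-\check x]+[\check x-x]\le C\epsilon[x]+C\sigma .
\]
Apply \eqref{nom} with $h=F(\check x)-F(\eta)+R^*\mathbf e_n$. It follows that $[x]\le C\epsilon[x]+C\sigma$, so $[x]\le C\sigma$ for small $\epsilon$. Then $[z]\le C(1+A)\sigma$ by \eqref{rough}, which completes the proof. \fin

\noindent{\bf Proof of Theorem \ref{T2}.}
Put $\alpha=\upsilon/\tau$ and $W=N\upsilon$, so that $W\ge\max\{\tau,2\upsilon\}$. By \eqref{nonres}, $A\le N$ and $\tau\le N^{1/2}r^{-3/2}$. Consequently $r\tau\le1$ and
\begin{equation}\label{small}
W\le N^2\tau\le r^{-1},\qquad\mu+r^n\tau^2+NW\le4(N/r)^{1/2}.
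\end{equation}
Define
\[
\Xi(t)=r^{-1/2}+\osc_{[t-4W,t]}U_0+A\osc_{[t-4W,t]}\dot y .
\]
We claim that on every sample path, for $t\ge3$ and $m=\dot y(t)$,
\begin{align}
\sup_{[t-W,t]}|u-U_0|&\le CA|m|+C\Xi,\label{w1}\\
\Big|\frac1W\int_{t-W}^t(u-U_0)\,ds\Big|&\le CA\Big(\Delta_N(\alpha)+\frac1N\Big)|m|+CN^6\Xi .\label{w2}
\end{align}

Let $I=[t-2W,t]$. By \eqref{psize}, $|\rho|\le CA|m|+C\Xi$ on $I$. Hence \eqref{w1} follows from \eqref{h1} and \eqref{loop}. It implies \eqref{w2} unless
\begin{equation}\label{big}
A|m|>C_0N^6\Xi,
\end{equation}
where $C_0$ is a large constant. Assume \eqref{big}. We show that both triggers are then almost periodic on $I$.

Suppose that some $s\in I$ lies in a waiting phase of the sensor. Multiplying $\tau|\dot y(s)|\le2\Lambda(s)$ by $r^{n+1}\tau$ gives $A|m|\le C\Xi$, contrary to \eqref{big}. So the sensor has period exactly $\tau$ on $I$. By \eqref{h3}, there is $\phi_0$ such that
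\begin{equation}\label{shape}
\rho(s)=\tfrac12Am\,\B(\phi_0+s/\tau)+O(\Xi),\qquad s\in I .
\end{equation}

On the intersection of $I$ with a waiting phase of the controller, $\osc U\le Cr^{-1/2}$, and so $\osc\rho\le C\Xi$. If this intersection had length at least $\tau N^{-3}$, then \eqref{shape} and the lower bound on the oscillation of $\B$ would give $A|m|N^{-6}\le C\Xi$. This again contradicts \eqref{big}. Thus every such intersection is shorter than $\tau N^{-3}\le\upsilon N^{-2}$.

Since $W\ge2\upsilon$, it follows that the last controller event $s_0\le t-W$ lies in $I$. Let $s_1<\dots<s_{N'}$ be the controller events in $(t-W,t]$. All gaps $s_{l+1}-s_l$ lie in $[\upsilon,\upsilon+\tau N^{-3}]$, and $t-s_{N'}\le\upsilon+\tau N^{-3}$. Hence $|N'-N|\le2$ and $|s_l-s_0-l\upsilon|\le2\tau N^{-2}$. Between $s_l$ and the next event, up to time $t$, \eqref{shape} gives
\[
u-U_0=\tfrac12\lambda_{n+1}Am\big\{\B(\phi_0+s_0/\tau+l\alpha)+O(N^{-2})\big\}+O(\Xi).
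\]
In the mean over $[t-W,t]$, each complete interval has weight $N^{-1}+O(N^{-3})$, and the two end intervals have weight $O(N^{-1})$. This proves \eqref{w2}.

It remains to close the loop. By \eqref{r2}, \eqref{oscU} and \eqref{small},
\[
[\Xi]+[\beta]\le C(N/r)^{1/2}S+C\sigma .
\]
By \eqref{loop} and \eqref{w1}, $[D]\le CA[x]+C([\Xi]+[\beta])$ and $S\le CN[x]+[D]$. For large $r$ we obtain $S+[D]\le CN[x]+C\sigma$. Let $\bar D(t)$ be the mean of $D$ on $[t-W,t]$. Since $N^{15/2}r^{-1/2}\le r^{-1/32}$, \eqref{nonres} and \eqref{w2} give
\[
[\bar D]\le C(\epsilon+r^{-1/32})[x]+CN^6\sigma .
\]
The variable
\[
\eta(t)=x(t)-\frac{\mathbf e_n}{W}\int_{t-W}^t(s-t+W)D(s)\,ds
\]
satisfies $\dot\eta=F(x)+\bar D\mathbf e_n$ and $[\eta-x]\le CW[D]\le C(N/r)[x]+C\sigma$. By \eqref{nom}, $[x]\le C(\epsilon+r^{-1/32})[x]+CN^6\sigma$. Hence $[x]\le CN^6\sigma$ for small $\epsilon$ and $r\ge1/\epsilon$. Since $\sigma^2\le2/r$, the theorem follows. \fin

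\noindent{\bf Proof of Theorem \ref{T3}.}
By the \emph{periodic loop} we mean \eqref{plant}, \eqref{eso}, \eqref{ctrl} with $t_k=(k-1)\tau$ and $t_l^*=(l-1)\upsilon$. In both cases of the theorem it has period $T=p\upsilon$. Its \emph{increments} are the numbers $y(t_{k+1})-y(t_k)$ and the vectors $\hat x(t_{l+1}^*)-\hat x(t_l^*)$. If all increments of a solution exceed the thresholds in \eqref{etm1}--\eqref{etm2}, then it also solves the event-triggered loop.

A \emph{growing mode} is a solution $X=(x,\hat x)$ of the periodic loop with $f=0$ that has no zero increment and satisfies $X(t+T)=\zeta X(t)$ with $|\zeta|>1$. In the linear cases it may be complex. In the nonlinear case we require $X$ to be real and $\zeta>1$.

\emph{Step 1: a growing mode implies divergence.} In the nonlinear case the periodic loop is positively homogeneous. A large positive multiple of the mode has all its increments above the thresholds, and its output grows exponentially.

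In the linear cases, fix the noise path. From each increment select a scalar component that is nonzero on the mode, making the same selection in every period. In the $j$th period this component is an affine function of $X(0)\in\mathbb R^{2n+1}$. Its linear part does not depend on the noise, and evaluation on the mode shows that it has norm at least $c|\zeta|^j$ for some $c>0$.

Let $\kappa$ exceed both thresholds. The initial values for which this component has modulus at most $\kappa|\zeta|^{j/2}$ form a slab of width $O(|\zeta|^{-j/2})$. Each period has the same finite number of increments, so the widths are summable. The slabs therefore cover a fraction $O(1/\varrho)$ of the ball of radius $\varrho$, uniformly in the noise path. Outside them, the periodic and event-triggered solutions coincide and the increments of $y$ grow exponentially. By Fubini's theorem, some deterministic initial value avoids all slabs with probability at least $\frac12$. So the loop diverges.

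\emph{Step 2: an auxiliary problem.} Steps 2 and 3 treat case (i), and case (ii) with $n\ge3$. Set $f=0$. Let $s$ range over a compact set $\mathcal K\subset\{\operatorname{Re}s>0\}$, which is real in case (ii). Add a term $c_0e^{st}$ to $U$, and consider the pairs $(X(0),c_0)$ for which
\begin{equation}\label{floq}
X(T)=e^{sT}X(0).
\end{equation}
Such a solution extends to $t\in\mathbb R$ by $X(t+T)=e^{sT}X(t)$.

In these two steps, let $[h]=\sup_{t\in\mathbb R}e^{-t\operatorname{Re}s}\|h(t)\|$. Lemma \ref{ripple} holds for this norm with $\sigma=0$. Indeed, its proof does not use the form of $u$; we may take $\kappa=0$ because there are no waiting phases; $\Gamma=\mathcal M=0$; and variation of constants can be started at $-\infty$. Put $Z=[x]+|c_0|$. Constants may now depend on $\mathcal K$, and on $p,q,d$ in case (i) or on $\chi$ in case (ii). The symbol $o(\cdot)$ refers to $r\to\infty$. It is uniform in $s$, and in $p\ge r$ in case (ii). In both cases, \eqref{plant}, \eqref{ctrl} and \eqref{r3} give $[\dot x]\le C(Z+[z])$.

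In case (i), $A=p^2d^2$ and $\mu+r^n\tau^2\to0$. Lemma \ref{ripple} gives
\[
[z]+[\dot x]\le CZ,\qquad[\tilde z]+[\check x-x]+r[\varsigma]=o(Z).
\]
On $[0,T]$ we thus have $x=x(0)+o(Z)$ and, by \eqref{h3},
\[
U(t)=Kx(0)+c_0+\tfrac12\lambda_{n+1}p^2d^2x_2(0)\B(t/\tau)+o(Z).
\]
The controller samples this signal at $t/\tau=lq/p$, $0\le l<p$. Average $\dot x_n=u$ over $[0,T]$ and use \eqref{mult} and \eqref{floq}:
\begin{equation}\label{av1}
sx_n(0)=Kx(0)+c_0+\tfrac1{12}\lambda_{n+1}d^2x_2(0)+o(Z).
\end{equation}

In case (ii), $T=\tau$, $A=\chi r$, $\mu\to0$ and $\ddot y=x_3$, so $[\ddot y]\le Z$. Lemma \ref{ripple} gives
\[
[z]+[\dot x]\le CrZ,\qquad r^{-1}[\tilde z]+r[\varsigma]=o(Z).
\]
Since $r\tau\to0$, on $[0,T]$ we have $x=x(0)+o(Z)$, $\hat x_i=x_i(0)+o(Z)$ for $i<n$, and
\[
\hat x_n(t)=x_n(0)-\tfrac12\lambda_n\chi x_2(0)\B(t/\tau)+o(Z).
\]
The ripple cancels in $\eta_n=\hat x_n-\lambda_n\hat x_{n+1}/(\lambda_{n+1}r)$, so that
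\[
\eta_n=x_n+o(Z),\qquad\dot\eta_n=K\check x+L|\hat x_n|+c_0e^{st}+\delta .
\]
Here $[U]+[\delta]\le CrZ$. Formula \eqref{Udot}, with the added terms in $c_0e^{st}$, gives $[\dot{\check x}]+[\dot U]\le Cr^nZ$. No sensor event falls strictly between two consecutive controller events. On such an interval, $\dot\varsigma=-\dot{\hat x}_1=O(Z)$ and $\dot\delta=-\dot U$, so $\dot U$ has Lipschitz constant $Cr^{n+1}Z$. The trapezoidal rule on these intervals gives
\[
\frac1T\int_0^T\delta\,dt=-\frac{\upsilon}{2T}(e^{sT}-1)U(0)+O(r^{n+1}\upsilon^2Z)=o(Z),
\]
because $r\upsilon\to0$ and $r^{n+1}\upsilon^2\le\chi/r$. Averaging $\dot\eta_n$ therefore yields
\begin{equation}\label{av2}
sx_n(0)=Kx(0)+c_0+L\int_0^1\big|x_n(0)-\tfrac12\lambda_n\chi x_2(0)\B(\phi)\big|\,d\phi+o(Z).
\end{equation}

In both cases, averaging $\dot x_i=x_{i+1}$ gives $x_i(0)=s^{i-1}x_1(0)+o(Z)$ for $i\le n$. Together with \eqref{av1} or \eqref{av2}, this shows that for large $r$,
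\begin{equation}\label{apriori}
Z+r^{-1}[z]\le C|x_1(0)| .
\end{equation}
If $x_1(0)=1$, then
\begin{equation}\label{c0}
c_0=\Psi(s)+o(1),\qquad\dot y=s+o(1),\quad\dot{\hat x}_1=s+o(1)\quad\text{on }[0,T].
\end{equation}
In case (i), $\Psi$ is the polynomial \eqref{poly}. In case (ii),
\[
\Psi(s)=\pi(s)-L\int_0^1\big|s^{n-1}-\tfrac12\lambda_n\chi s\B(\phi)\big|\,d\phi .
\]
By \eqref{c0}, no increment vanishes. So a solution of \eqref{floq} with $x_1(0)=1$ and $c_0=0$ is a growing mode.

\emph{Step 3: choice of $s$.} Consider the map
\[
\Phi(X(0),c_0;s)=\big(X(T)-e^{sT}X(0),\ x_1(0)-1\big).
\]
In case (i), it is an affine map of $\mathbb C^{2n+2}$ with coefficients holomorphic in $s$. Its linear part is injective by \eqref{apriori}. Hence it has a unique zero, and the corresponding $c_0(s)$ is holomorphic. Take for $\mathcal K$ a small closed disc about a zero of \eqref{poly} with positive real part. By \eqref{c0} and Rouch\'e's theorem, $c_0(s)$ vanishes somewhere in $\mathcal K$ for all large $r$.

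In case (ii), let $\chi$ be so large that $\Psi(1)<0$. Choose $s_2>1$ with $\Psi(s_2)>0$, and put $\mathcal K=[1,s_2]$. The bound \eqref{apriori} is uniform when $L$ is replaced by any $L'\in[0,L]$. For $L'=0$, the map $\Phi(\cdot\,;s)$ is affine and invertible. By homotopy invariance, its degree on large balls is $\pm1$ for $L'=L$ as well. The continuation theorem gives a connected set of zeros joining $s=1$ to $s=s_2$. By \eqref{c0}, $c_0$ takes both signs on this set for large $r$, so it vanishes at some point.

\emph{Step 4: case (ii) with $n=2$.} Use the time $rt$ and the variables
\[
(X_1,X_2,\hat X_1,\hat X_2,\hat X_3)=(x_1,\ x_2/r,\ \hat x_1,\ \hat x_2/r,\ \hat x_3/r^2).
\]
The period becomes $\sqrt\chi$, the controller step tends to zero, and $U/r^2=k_1\hat X_1/r^2+k_2\hat X_2/r-\hat X_3$. Let $r\to\infty$. By Gronwall's inequality, solutions and their derivatives converge uniformly on one period, for bounded initial values and uniformly in $p\ge r$, to those of
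\[
X_1'=X_2,\quad X_2'=-\hat X_3,\quad\hat X_1'=\hat X_2+\lambda_1\varsigma,\quad\hat X_2'=\lambda_2\varsigma,\quad\hat X_3'=\lambda_3\varsigma,
\]
where $\varsigma=X_1(0)-\hat X_1$. In this limit, $(\varsigma,\hat X_2)$ solves an autonomous linear system with the Hurwitz polynomial $s^2+\lambda_1s+\lambda_2$.

Start the limit system from $(1,0,0,0,0)$ and continue it without resampling. Then $\int_0^\infty\varsigma=0$, $\int_0^\infty\hat X_2=1$ and $\hat X_3=\lambda_3\hat X_2/\lambda_2$. So $X_2\to-\lambda_3/\lambda_2$ exponentially. The first diagonal entry of the limiting period map is therefore $-\lambda_3\sqrt\chi/\lambda_2+O(1)$. The other four diagonal entries are bounded in $\chi$. For large $\chi$ the trace is below $-10$. Hence, for large $r$, the true period map has an eigenvalue $\zeta$ with $|\zeta|\ge2$.

We show that the corresponding solution has no zero increment when $r$ is large. Otherwise, normalize the eigenvectors and pass to a limit along a sequence $r\to\infty$. We obtain a nonzero eigensolution of the limit system, with $|\zeta|\ge2$, for which either $X_1(0)=0$ or $\hat X'$ vanishes at some point of $[0,\sqrt\chi]$.

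In the second case, $\varsigma=\hat X_2=0$ at that point, and hence on the whole period. Then $\hat X_1\equiv X_1(0)$, and $\zeta\ne1$ forces $X_1(0)=0$ again. So in both cases $(\hat X_1,\hat X_2)$ solves a Hurwitz system and is multiplied by $\zeta$ over one period, which means that it vanishes. Then $\hat X_3$, $X_2$ and $X_1$ are in turn constant, and hence zero. This contradiction gives the required growing mode. \fin

\noindent{\bf Proof of Corollary \ref{C1}.}
Sufficiency follows from Theorem \ref{T1}. If $\max\{a,b\}<\frac{n+1}2$, apply Theorem \ref{T3}(i) with $f=0$, $p=q=1$ and $d$ large. If $a<\frac n2$, apply Theorem \ref{T3}(ii) with $L$ small enough for (A3) and with $p\ge\max\{r,r^b\}$. In either case, for every $\epsilon>0$ and all large $r$, the chosen dwell times satisfy $\tau\le\epsilon r^{-a}$ and $\upsilon\le\epsilon r^{-b}$, while $\mathcal E=\infty$. \fin

\noindent{\bf Proof of Corollary \ref{C2}.}
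Let $\alpha=\epsilon_2/\epsilon_1$. In the rational case of (i), \eqref{mult} gives $A\Delta_N(\alpha)=d^2/6\le\epsilon/2$ for every multiple $N$ of $p$. So \eqref{nonres} holds with a fixed large $N$, for all large $r$.

If $\alpha$ is irrational, each convergent $q/N$ of its continued fraction satisfies $|\alpha-q/N|\le N^{-2}$. Since $\B$ is $1$-Lipschitz, \eqref{mult} gives $\Delta_N(\alpha)\le2/N$. In (i), $A=\epsilon_1^2$ is constant, so a fixed large denominator $N$ again satisfies \eqref{nonres}.

For almost every $\alpha$, and for every quadratic irrational, the denominators $N_j$ satisfy $\log N_{j+1}/\log N_j\to1$, see \cite{Kh}. The largest denominator $N\le r^{1/16}$ is then $r^{1/16-o(1)}$. In (ii) we have $n+1-2a<\frac1{16}$, so $A/N\to0$. Theorem \ref{T2} gives $\mathcal E\le MN^{12}/r\le Mr^{-1/4}$. \fin

\section{An illustrative example}\label{s5}

Consider the second-order system
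\[
\dot x_1=x_2,\qquad\dot x_2=\sin t+w_1^3+w_2+u,\qquad w_1=2\sin(t+B_1(t)).
\]
We use the gains of the example in \cite{Wu}, namely $\lambda=(6,12,8)^\top$, $c_1=-1$, $c_2=-2$ and $\theta=7$. Assumptions (A1)--(A3) hold, and the polynomial \eqref{poly} is
\[
s^2+\big(14-\tfrac23d^2\big)s+49 .
\]
It has a zero with positive real part exactly when $d^2>21$.

The following table lists consequences of the theorems, not simulation results. Each row holds for all sufficiently large $r$, and $\epsilon$ is the constant of Theorem \ref{T1}.

\begin{center}
\begin{tabular}{llll}
\toprule
Sensor $\tau$&Controller $\upsilon$&Behavior&Source\\
\midrule
$r^{-11/2}$&$r^{-3}$&$\mathcal E=O(1/r)$&choice of \cite{Wu}\\
$\sqrt\epsilon\,r^{-3/2}$&$r^{-1}$&$\mathcal E=O(1/r)$&Theorem \ref{T1}\\
$\sqrt\epsilon\,r^{-1}$&$\sqrt\epsilon\,r^{-3/2}$&$\mathcal E=O(1/r)$&Theorem \ref{T1}\\
$5r^{-3/2}$&$5r^{-3/2}$&diverges&Theorem \ref{T3}(i)\\
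$5r^{-3/2}$&$5\sqrt2\,r^{-3/2}$&$\mathcal E=O(1/r)$&Corollary \ref{C2}(i)\\
$5r^{-3/2}$&$10r^{-3/2}$&diverges&Theorem \ref{T3}(i)\\
\bottomrule
\end{tabular}
\end{center}

The second and third rows show that either trigger can be the slow one. In the last three rows only the controller dwell time changes. As it increases, the loop passes from divergence to convergence and back. How large $r$ must be depends on the ratio of the dwell times, so no discontinuity at a fixed $r$ is asserted.

\section{Concluding remarks}\label{s6}

For the event-triggered ADRC scheme of \cite{Wu} with $n\ge2$, under (A1)--(A3), the admissible dwell-time exponents are exactly those with $a\ge n/2$ and $\max\{a,b\}\ge(n+1)/2$. The second restriction is caused by a resonance between the two ETMs. At the critical scale and for large gain, any irrational ratio of the dwell times removes it.

The results concern large gains and noise-free measurements. They give upper bounds on the event rates, but do not compute the average rates. The constants have not been optimized, and the improvement $1/32$ in Corollary \ref{C2} is not claimed to be best. A problem left open is the exact exponent for a badly approximable ratio of the dwell times.

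\end{document}
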